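\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\B}{\mathcal B}
\newcommand{\A}{\mathcal A}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vc}{\operatorname{vec}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm i}
\newcommand{\tuck}[1]{[\![#1]\!]}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}\ }

\begin{document}
\title{Minimax Rates for Partial Mean, Quantile and\\ Modal Tensor Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partial least squares (PLS) is used to regress the mean, a quantile or the mode of a response on a tensor whose entries far outnumber the observations. It rests on the tensor envelope model, in which the coefficient is built from a bounded number of eigenvectors of each mode covariance matrix. In this paper we determine the minimax rate of this model, up to a constant factor, for all three targets. The predictor is tensor normal with arbitrary spectra, and no eigengap or bound on the condition numbers is assumed. The rate solves a single equation that counts the eigenvalues lying close to the relevant ones. For $p\times\cdots\times p$ predictors of order $m$ with regularly spaced eigenvalues, consistent estimation is possible if and only if $n\gg\sqrt p$ when $m=2$, and if and only if $n\gg\log p$ when $m\ge3$. The modal rate for matrices is $(\log p/n)^{2/7}+(\sqrt p/n)^{4/11}$. Our estimator adapts to the spectra, and it can be computed in polynomial time in these cases, given strictly unimodal errors in modal matrix regression. By contrast, for $m\ge3$ tensor PLS can be inconsistent throughout the range $n=o(p^{m-1})$.
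\end{abstract}

\section{Introduction}
Images, multichannel signals and hourly environmental records produce predictors that are tensors. A regression on a $p\times\cdots\times p$ tensor of order $m$ has $p^m$ coefficients, so some structure is indispensable. Bounded Tucker rank lowers the number of parameters to order $p$ \citep{HWZ}. It still calls for $n\gg p$ observations, and there is low-degree evidence that polynomial-time methods need about $p^{m/2}$ when $m\ge3$ \citep{LZ}.

Partial least squares uses a further source of information, the covariance of the predictor. Its population model places the coefficient in the span of a few eigenvectors, which need not be the leading ones. This span is called an envelope \citep{Helland,CHS}. \citet{ZL} carried the model and the algorithm over to tensors with separable covariance, and \citet{Sun} extended them to conditional quantiles. Both papers prove root-$n$ consistency. Most recently, \citet{HZM} combined tensor PLS with the modal regression of \citet{YL}. They obtain the rate $n^{-2/7}$ for fixed dimensions under eigengap conditions, while their simulations fit $2500$ coefficients from as few as $50$ observations.

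These works leave open what the envelope structure is worth when the dimensions are large. For vector predictors, the high-dimensional behavior of PLS has been studied by \citet{CK} and \citet{CF}, and that of sparse PLS by \citet{ZS}. \citet{ZDM} estimate an envelope by selecting individual sample eigenvectors, with bounds that depend on eigengaps. All of these results concern particular estimators. To our knowledge, the minimax rate of the tensor envelope model has not been determined for any of the three targets.

This paper makes three contributions. First, we find the minimax rate for every collection of mode spectra, with no logarithmic loss (Theorems~\ref{t1} and~\ref{t2}). The only condition on the sample size is, up to a constant, the one under which the sample mode covariances are invertible. Second, we construct an estimator that attains the rate without knowing the spectra, and we give polynomial-time implementations (Theorem~\ref{t3}). Its analysis rests on a localization result: a population eigenvector lies near the span of a short run of consecutive sample eigenvectors, even when none of them estimates it (Lemma~\ref{l2}). Finally, we show that for regular spectra and $m\ge3$ the required sample size is of order $\log p$, whereas the existing algorithms can fail with $o(p^{m-1})$ observations (Section~\ref{s5}).

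We write $\X_{(k)}$ for the mode-$k$ unfolding, $\circ$ for the outer product, and $\tuck{\mathcal D;W_1,\dots,W_m}$ for $\mathcal D\times_1W_1\cdots\times_mW_m$. The symbol $\|\cdot\|$ is the operator norm of a matrix and the Euclidean norm of a vector or parameter. We put $p=\max_kp_k\ge2$, $P=\prod_kp_k$ and $p_{-k}=P/p_k$.

\section{Partial Tensor Regression}
Let $Y$ be a scalar response, $\X\in\mathbb R^{p_1\times\cdots\times p_m}$ a tensor covariate and $Z\in\mathbb R^{p_z}$ a vector covariate. With $\tilde Z=(1,Z^\top)^\top$, consider
\[
Y=\gamma_0^\top\tilde Z+\langle\B_0,\X\rangle+\varepsilon,\qquad
\vc(\X)\sim N(0,\Sigma),\quad\Sigma=\Sigma_m\otimes\cdots\otimes\Sigma_1 .
\]
Given $(\X,Z)$, the error has mean zero, $\tau$-quantile zero or mode zero. Its law may otherwise depend on the covariates. The three problems differ through a single exponent,
\[
\nu=2\quad\text{for the mean and for quantiles},\qquad\nu=7/2\quad\text{for the mode}.
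\]
Let $\lambda_{k1}\ge\dots\ge\lambda_{kp_k}>0$ be the eigenvalues of $\Sigma_k$. The tensor envelope model states that
\begin{equation}\label{env}
\B_0=\tuck{\mathcal D_0;W_1,\dots,W_m},
\end{equation}
where the columns of $W_k$ are between $1$ and $r$ mutually orthogonal eigenvectors of $\Sigma_k$. These eigenvectors and their eigenvalues are called \emph{material}. We measure error in the prediction norm $\|\B\|_\Sigma=(\E\langle\B,\X\rangle^2)^{1/2}$, which is equivalent to the Frobenius norm if the spectra are bounded away from zero and infinity.

The rate depends on the spectra through
\[
d_k(\lambda,\eta)=\sum_{j=1}^{p_k}\frac{\eta^2}{\eta^2+(1-\lambda/\lambda_{kj})^2},
\]
a smoothed count of the eigenvalues within relative distance $\eta$ of $\lambda$. For nonempty index sets $I_k\subset\{1,\dots,p_k\}$ and $I=(I_1,\dots,I_m)$, put
\[
D_I(\Delta)=\sum_{k=1}^m\max_{a\in I_k}d_k\big(\lambda_{ka},\eta_k(\Delta)\big),\qquad
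\eta_k(\Delta)=\big(\Delta^{\nu-2}/p_{-k}\big)^{1/2}.
\]
For $\ell\ge0$, let $\Delta_n(I,\ell)$ be the minimum of $1$ and the positive solution of
\begin{equation}\label{rate}
n\Delta^\nu=\ell+D_I(\Delta).
\end{equation}
The solution exists and is unique because $\{\ell+D_I(\Delta)\}/\Delta^\nu$ decreases strictly from $\infty$ to $0$.

Equation~\eqref{rate} has a heuristic reading. Tilt a material eigenvector with eigenvalue $\lambda$ toward the $j$th eigenvector, so that the regression function moves by $z$. At accuracy $\Delta$, the responses carry information $n\Delta^{\nu-2}$ about $z$, and the predictors carry $np_{-k}(1-\lambda/\lambda_{kj})^2$. Summing the reciprocals of the totals over $j$ and equating the result to $\Delta^2$ gives \eqref{rate} with $\ell=0$. The term $\ell$ pays for finding the material indices. Classical perturbation theory cannot justify this calculation. For $p\times p$ predictors and $n\asymp\sqrt p$, the error in estimating $\Sigma_k$ has order $p^{-1/4}$, far above both $\eta_k\le p^{-1/2}$ and a typical spacing $1/p$.

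\section{Spectral Window Algorithm}
The algorithm first expresses $\X$ in estimated eigenvector coordinates. It then fits a low-rank coefficient supported on a few windows of consecutive coordinates.

\paragraph{Eigenvectors.}
Number the modes so that $p_1=p$. Put $q_k^{(t)}=\min(p_k,2^t)$, $q_{-k}^{(t)}=\prod_{j\ne k}q_j^{(t)}$ and $S_k^{(0)}=1$. Round $t=1,\dots,t_*$, where $t_*=\lceil\log_2p\rceil+1$, uses a fresh batch of size
\[
n_t=K_1\big\lceil2^t/q_{-1}^{(t-1)}\big\rceil\quad(t<t_*),\qquad n_{t_*}=\lfloor n/8\rfloor .
\]
Let $X_{ik}$ be the mode-$k$ unfolding of the corner of $\X_i$ formed by the first $q_k^{(t)}$ indices in mode $k$ and the first $q_j^{(t-1)}$ in each mode $j\ne k$. Summing over the batch, set
\begin{equation}\label{flip}
S_k^{(t)}=\sum_iX_{ik}\Big(\bigotimes_{j\ne k}S_j^{(t-1)}\Big)^{-1}X_{ik}^\top,\qquad S_k=S_k^{(t_*)}.
\end{equation}
This is the flip-flop update of \citet{Dut}, applied to growing corners. \citet{FORW} and \citet{HC} give guarantees free of condition numbers for the maximum likelihood estimator. We use \eqref{flip} because we need the conditional law of $S_k$.

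Let $V_k$ contain the eigenvectors of $S_k$, ordered by eigenvalue and scaled so that $V_k^\top S_kV_k=I$. Put $\mathcal T=\tuck{\X;V_1^\top,\dots,V_m^\top}$, and rescale $V_1$ so that the entries of $\mathcal T$ have mean square one over a fresh batch of size $\lfloor n/8\rfloor$. Write $U=(\tilde Z,\mathcal T)$ and $\B_0=\tuck{\A_0;V_1,\dots,V_m}$. Then $Y=\langle\theta_0,U\rangle+\varepsilon$ with $\theta_0=(\gamma_0,\A_0)$.

\paragraph{Windows.}
Call $J_1\times\cdots\times J_m$ an \emph{$s$-support} if each $J_k$ is a union of $r$ sets of the form $\{j,\dots,j+s-1\}\cap\{1,\dots,p_k\}$ with $1\le j\le p_k$. There are at most $p^{rm}$ such supports. Let $\Theta_s$ consist of all $(\gamma,\A)$ such that $\A$ has multilinear ranks at most $r$ and vanishes outside some $s$-support.

The map $\Pi_s$ restricts $\A$ to each $s$-support, truncates its higher-order singular value decomposition at rank $r$, and keeps the result closest to $\A$. It leaves $\gamma$ unchanged and does not increase norms. The squared truncation error is at most the sum of the squared discarded singular values of the $m$ unfoldings \citep[Property 10]{DDV}. Hence
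\begin{equation}\label{hosvd}
\Pi_s\theta\in\Theta_s,\qquad\|\Pi_s\theta-\theta\|\le\sqrt m\operatorname{dist}(\theta,\Theta_s).
\end{equation}
Let $\mathcal N_s$ be a finite set of points of norm at most $4$ that comes within distance $a_*$ of every element of $\Theta_s-\Theta_s$ of norm at most $3$. We use the grid described in the proof of Theorem~\ref{t1}.

\paragraph{Selection.}
For $0<b\le1$, let $\Psi_b$ be the Huber loss with threshold $1/b$ for the mean, the check loss for a quantile, and $-\phi_h$ with $h=\sqrt b$ for the mode. Here $\phi$ is the standard normal density and $\phi_h=\phi(\cdot/h)/h$. Let $\widehat Q_b(\theta)$ be the average of $\Psi_b(Y_i-\langle\theta,U_i\rangle)$ over a batch.

For distinct points, say that $\theta'$ \emph{beats} $\theta$ if $\widehat Q_b(\theta')\le\widehat Q_b(\theta)$ at $b=c_*\|\theta-\theta'\|$. Within a finite set $\mathcal F$, the \emph{radius} of $\theta$ is the largest distance to a point that beats it, or zero if there is none. Let $\mathrm{Select}(\mathcal F)$ be a point of smallest radius. This tournament is due to \citet{Birge}, and its repetition at shrinking scales follows \citet{Neykov}.

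\begin{algorithm}[htbp]
\caption{Spectral Window Algorithm}\label{alg}
\begin{enumerate}[leftmargin=1.8em,itemsep=2pt]
\item If $\sum_{t<t_*}n_t>n/4$, return zero. Otherwise compute $V_1,\dots,V_m$ from the first half of the sample.
\item Put $\rho_j=3^m2^{-j}$ and $\bar s=\lceil K_2(\log p+mp)\rceil$. For each integer $s\in[\log p,\bar s]$, do the following on the third quarter of the sample.
\begin{enumerate}
\item Let $j_s$ be the largest $j\ge0$ with $\rho_j\ge K_3(s/n)^{1/\nu}$, or $0$ if there is none.
\item Start from $\hat\theta_0=0$. For $j=1,\dots,j_s$, use $n_j'=\lfloor2^{j-j_s}n/8\rfloor$ fresh observations to compute
$\hat\theta_j=\Pi_s\,\mathrm{Select}(\hat\theta_{j-1}+\rho_j\mathcal N_s)$. Put $\hat\theta^{(s)}=\hat\theta_{j_s}$.
\end{enumerate}
\item On the last quarter, compute $(\hat\gamma,\widehat\A)=\mathrm{Select}(\{\hat\theta^{(s)}\}_s)$.
\item Return $\hat\gamma$ and $\widehat\B=\tuck{\widehat\A;V_1,\dots,V_m}$.
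\end{enumerate}
\end{algorithm}

\section{Theoretical Properties}
Fix $\kappa\ge1$ and a failure probability $\delta\in(0,1)$. The constants $c,C$ and the tuning constants $K_1,K_2,K_3,a_*,c_*$ depend only on $m,r,p_z,\kappa,\tau$ and $\delta$.

\begin{enumerate}[label=(A\arabic*),leftmargin=2.8em]
\item The $n$ observations are i.i.d. The matrices $\Sigma_k$ are unknown, positive definite and otherwise arbitrary.
\item Model \eqref{env} holds, $\|\B_0\|_\Sigma\le1$ and $\|\gamma_0\|\le1$.
\item The sub-Gaussian norm of $Z$ is at most $\kappa$. The second-moment matrix of $(\tilde Z,\Sigma^{-1/2}\vc\X)$ is at least $I/\kappa$.
\item Conditionally on $(\X,Z)$, the error almost surely satisfies the condition for the chosen target.
\begin{itemize}[leftmargin=1em,itemsep=0pt]
\item \emph{Mean.} It has mean zero and variance at most $\kappa$.
\item \emph{Quantile.} It is negative with probability $\tau$. It has a density $g\le\kappa$, with $g\ge1/\kappa$ on $[-1/\kappa,1/\kappa]$.
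\item \emph{Mode.} It has a density $g\in C^3$ with $|g^{(j)}|\le\kappa$ for $0\le j\le3$, and $g(0)-g(u)\ge\min(u^2,1)/\kappa$ for all $u$.
\end{itemize}
\item In the modal case, $-g'(u)/u\ge\kappa^{-1}e^{-\kappa u^2}$ for all $u\ne0$.
\end{enumerate}
Assumption (A5) is used only in Theorem~\ref{t3}(b). Elsewhere the modal error may be skewed, heavy-tailed and multimodal.

Call $H=GTG^\top$ a \emph{$(q,N)$-Gram matrix} if $G$ has $q$ rows and independent standard normal entries, and $T\succeq0$ is deterministic with $\tr T=1$ and $\|T\|\le1/N$. Bernstein's inequality for $v^\top Hv$ and a $1/4$-net of the sphere \citep[Sections 2.8 and 4.4]{Ver} give
\begin{equation}\label{gram}
\Pr(\|H-I\|>t)\le2\cdot9^q\exp(-cNt^2),\qquad0<t\le1 .
\end{equation}

\begin{lemma}\label{l1}
Assume (A1). If $n\ge C(\log p+p^2/P)$, the algorithm does not stop in Step 1. Whenever it does not stop, the following hold together with probability at least $1-\delta/4$.
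\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Given the rounds before $t_*$, each $S_k$ is a constant multiple of $\Sigma_k^{1/2}H_k\Sigma_k^{1/2}$, where $H_k$ is a $(p_k,N_k)$-Gram matrix and $N_k=3^{1-m}\lfloor n/8\rfloor p_{-k}$.
\item For a new observation, the eigenvalues of $\operatorname{Cov}(\vc\mathcal T)$ lie in $[2\cdot3^{-m-1},2\cdot3^m]$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l2}
There are absolute constants $c_1,C_1>0$ with the following property. Let $\Lambda$ be a $q\times q$ positive definite matrix with eigenvalues $\lambda_j$, and let $\Lambda w=\lambda w$ with $\|\Lambda^{1/2}w\|=1$. Let $S=\Lambda^{1/2}H\Lambda^{1/2}$ for a $(q,N)$-Gram matrix $H$. Suppose that $0<\eta\le1$, $q\le c_1N$ and
\[
d:=\sum_j\frac{\eta^2}{\eta^2+(1-\lambda/\lambda_j)^2}\le c_1N\eta^2 .
\]
Then for every $\alpha\in(0,1)$, with probability at least $1-\alpha-2e^{-c_1N}$, some linear combination $\hat w$ of at most $C_1d/\alpha$ consecutive eigenvectors of $S$ satisfies
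\[
\|\Lambda^{1/2}(\hat w-w)\|^2\le\frac{C_1d}{\alpha N\eta^2}.
\]
\end{lemma}

Overlaps between perturbed and unperturbed eigenvectors are known to follow a Cauchy profile in various large-matrix limits \citep{LP,Benigni}, and \citet{Loukas} bounds individual overlaps in finite samples. Lemma~\ref{l2} controls both the length of a window and the mass outside it, in finite samples and for every spectrum. Its proof uses Gaussian integration by parts and the Poincar\'e inequality, in the manner of \citet{Hachem}.

The next two lemmas are conditional on Step 1 and assume the event of Lemma~\ref{l1}. On that event $\|\theta_0\|\le\rho_0$. Let $\mathbb B$ be the ball of radius $6r\rho_0$ about zero, and let $n'$ be the size of a fresh batch.

\begin{lemma}\label{l3}
Under (A1)--(A4) there is a function $Q$ such that, on $\mathbb B$,
\[
c\|\theta-\theta_0\|^2\le Q(\theta)\le C\|\theta-\theta_0\|^2,\qquad\|\nabla Q(\theta)\|\le C\|\theta-\theta_0\|.
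\]
For fixed $\theta,\theta'\in\mathbb B$, unit $v$ and $0<b\le1$, with probability at least $1-2\exp(-cn'b^\nu)$,
\[
\Big|\int_0^1\big\langle(\nabla\widehat Q_b-\nabla Q)(\theta+t(\theta'-\theta)),v\big\rangle\,dt\Big|\le Cb .
\]
If (A5) also holds, then $\langle\nabla Q(\theta),\theta-\theta_0\rangle\ge c\|\theta-\theta_0\|^2$ on $\mathbb B$.
\end{lemma}

\begin{lemma}\label{l4}
Assume (A1)--(A4). If a fixed finite set $\mathcal F\subset\mathbb B$ has a point within $\rho$ of $\theta_0$, then $\|\mathrm{Select}(\mathcal F)-\theta_0\|\le C_2\rho$ with probability at least $1-2|\mathcal F|\exp(-cn'\rho^\nu)$.
\end{lemma}

We can now state the main results. The first bounds the error in terms of the spectrum around the true material eigenvalues.

\begin{theorem}\label{t1}
Assume (A1)--(A4) and $n\ge Cp^2/P$. Let $I_k$ be the set of material indices in mode $k$. With probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
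\[
\|\hat\gamma-\gamma_0\|+\|\widehat\B-\B_0\|_\Sigma\le C\Delta_n(I,\log p).
\]
\end{theorem}

For the converse, fix arbitrary spectra $\boldsymbol\lambda=(\lambda_{kj})$ and nonempty sets $I_k$. Let $\mathcal P(\boldsymbol\lambda,I)$ be the class of distributions that satisfy (A1)--(A4), have these spectra, and have their material indices in $I_k$.

\begin{theorem}\label{t2}
Let $\kappa\ge\kappa_0(\tau)$ and $n\ge p^2/P$. For every $\boldsymbol\lambda$ and $I$,
\[
\inf_{\widehat\B}\sup_{\mathcal P(\boldsymbol\lambda,I)}
\Pr\Big\{\|\widehat\B-\B_0\|_\Sigma\ge c\Delta_n\big(I,\log\max_k|I_k|\big)\Big\}\ge\frac18 .
\]
The bound remains true if (A5) is imposed.
\end{theorem}

Take every $I_k$ to be the full index set, and write $\Delta_n^*=\Delta_n(I,\log p)$. The two theorems show that \emph{$\Delta_n^*$ is the minimax rate of the tensor envelope model with spectra $\boldsymbol\lambda$}. For smaller sets $I_k$ they still match, apart from the additive term $\log p$ in \eqref{rate}. The condition on $n$ says that $np_{-k}\ge Cp_k$ for all $k$. It is implied by $n\ge C$ when $m\ge2$ and the dimensions are equal.

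Our last theorem concerns computation. We count real arithmetic operations and regard eigendecompositions as having polynomial cost.

\begin{theorem}\label{t3}
Let the conditions of Theorem~\ref{t1} hold.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Algorithm~\ref{alg} takes $e^{C\bar s}(nP)^C$ operations. Theorem~\ref{t1} remains true if $\bar s$ is lowered to any integer not less than $K_2\{\log p+D_I(1)\}$. The rate is thus attained in polynomial time over all models with $D_I(1)=O(\log p)$.
\item If $m=2$ and (A5) holds, a variant of the algorithm attains the bound of Theorem~\ref{t1} in $(nP)^C$ operations for all spectra.
\end{enumerate}
\end{theorem}

Part (b) should not be expected for $m\ge3$. When $\Sigma=I$, model \eqref{env} is ordinary Tucker regression, and the evidence of \citet{LZ} applies. All proofs are in Appendix~A.

\section{Examples}\label{s5}
In this section $p_1=\dots=p_m=p$. If $\Sigma=I$, then $d_k=p$ and $\Delta_n^*\asymp\min\{1,(p/n)^{1/\nu}\}$. Suppose instead that $|1-\lambda/\lambda_{kj}|\ge g_0$ whenever $\lambda$ is material and $\lambda_{kj}$ is not. Then $d_k\le r+p^{2-m}/g_0^2$. A constant gap for matrices, or a gap of order $p^{-1/2}$ for $m=3$, therefore gives error $O\{(\log p/n)^{1/\nu}\}$.

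A large gain persists when nothing distinguishes the material eigenvalues from the others. Call the spectra \emph{regular} if, for all $k$ and $j<p$,
\[
\lambda_{kj}/\lambda_{k,j+1}\ge1+(\kappa p)^{-1},\qquad\lambda_{k,\lceil p/2\rceil}\le\kappa\lambda_{kp}.
\]
Equally spaced eigenvalues in $[1,2]$ are regular for suitable $\kappa$, and so is $\lambda_{kj}=j^{-\beta}$ for fixed $\beta>0$.

\begin{corollary}\label{c1}
For regular spectra and $n\ge Cp^{2-m}$, the minimax rate is
\[
\Delta_n^*\asymp\min\bigg\{1,\ \Big(\frac{\log p}n\Big)^{1/\nu}+\Big(\frac{p^{(3-m)/2}}n\Big)^{2/(\nu+2)}\bigg\}.
\]
\end{corollary}

\begin{center}
\begin{tabular}{llll}
\toprule
Order & Mean or quantile & Mode & Consistency possible iff\\
\midrule
$m=1$ & $(p/n)^{1/2}$ & $(\log p/n)^{2/7}+(p/n)^{4/11}$ & $n/p\to\infty$\\
$m=2$ & $(\sqrt p/n)^{1/2}$ & $(\log p/n)^{2/7}+(\sqrt p/n)^{4/11}$ & $n/\sqrt p\to\infty$\\
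$m\ge3$ & $(\log p/n)^{1/2}$ & $(\log p/n)^{2/7}$ & $n/\log p\to\infty$\\
\bottomrule
\end{tabular}
\end{center}
Theorem~\ref{t3}(b) covers the second row. Theorem~\ref{t3}(a) covers the third, where $D_I(1)\le C$.

We compare these rates with tensor PLS. The three existing algorithms form $\widehat{\mathcal C}=\sum_iR_i\X_i$ from mean, quantile or modal scores $R_i$. Their first direction $\hat w$ in mode $1$ is the leading eigenvector of
\begin{equation}\label{pls}
\widehat{\mathcal C}_{(1)}\big(\widehat\Sigma_m\otimes\cdots\otimes\widehat\Sigma_2\big)^{-1}\widehat{\mathcal C}_{(1)}^\top .
\end{equation}
We take the moment estimators $\widehat\Sigma_k\propto\sum_i\X_{i(k)}\X_{i(k)}^\top$, as in the theory of \citet{HZM}.

\begin{proposition}\label{p1}
Let $m\ge3$, $r=1$ and $\|\B_0\|_\Sigma=1$, and let $(Z,\varepsilon)$ be independent of $\X$. Let each spectrum be equally spaced from $2$ to $1$, with the material eigenvalue of mode $1$ at most $3/2$. Let $(R_1,\dots,R_n)\ne0$ be any function of $(Y_i,Z_i)_{i\le n}$. If $p\to\infty$ and $n=o(p^{m-1})$, then every estimator whose mode-$1$ fibers are multiples of $\hat w$ has $\|\widehat\B-\B_0\|_\Sigma\ge1-o_p(1)$.
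\end{proposition}

In this example tensor PLS with the correct dimensions does no better than the zero estimator. Algorithm~\ref{alg}, with $\bar s\asymp\log p$, runs in polynomial time and is consistent as soon as $n/\log p\to\infty$.

\section{Conclusion}
We have determined the minimax rate of tensor envelope regression for the mean, quantiles and the mode. Each observation supplies $p_{-k}$ fibers for learning the eigenvectors of mode $k$, and the responses are needed only to resolve directions whose eigenvalues nearly coincide. For regular spectra, tensors of higher order are therefore easier to regress on than vectors.

The results have several limits. The order $m$, the envelope dimensions and the signal strength are bounded, and the dependence of the constants on them is not tracked. The proofs use the tensor normal law, which makes the whitened fibers independent. The lower bound uses independent normal errors for the mean and quantiles, but covariate-dependent errors for the mode. Finally, the algorithm was designed for analysis, and we have not studied it numerically.

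\appendix
\section{Proofs of Lemmas and Theorems}

\subsection{Proof of Lemma 1}
\begin{proof}
Since $q_{-1}^{(t-1)}\ge\min(2^{t-1},p_{-1})$, we have $n_t\le K_1(3+2^t/p_{-1})$ for $t<t_*$. Thus $\sum_{t<t_*}n_t\le K_1(3\lceil\log_2p\rceil+4p^2/P)$, which proves the first assertion.

Suppose the algorithm does not stop. Because $q_{-k}^{(t-1)}\ge q_{-1}^{(t-1)}$,
\begin{equation}\label{fib}
n_tq_{-k}^{(t-1)}\ge K_12^t/16\ge K_1q_k^{(t)}/16 .
\end{equation}
For $t<t_*$ this is immediate. For $t=t_*$ it follows from $\lfloor n/8\rfloor\ge n/16\ge n_{t_*-1}/4$.

Let $\Sigma_k^{(t)}$ be the leading $q_k^{(t)}\times q_k^{(t)}$ block of $\Sigma_k$. Call round $t$ good if $(\Sigma_k^{(t)})^{-1/2}S_k^{(t)}(\Sigma_k^{(t)})^{-1/2}$ has condition number at most $3$ for every $k$. Round $0$ is good. A corner of $\X$ is tensor normal, with the corresponding leading blocks as covariance factors. Hence, given a good round $t-1$, the matrix $S_k^{(t)}$ is a constant multiple of $(\Sigma_k^{(t)})^{1/2}GTG^\top(\Sigma_k^{(t)})^{1/2}$. Here $T$ has order $n_tq_{-k}^{(t-1)}$, trace one and condition number at most $3^{m-1}$, so $\|T\|\le3^{m-1}/(n_tq_{-k}^{(t-1)})$.

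By \eqref{gram} with deviation $1/2$ and \eqref{fib}, round $t$ then fails to be good with probability at most $2m\exp(-cK_12^t)$. For large $K_1$ these probabilities sum to at most $\delta/8$. This proves (i).

If the last round is good, each $V_k^\top\Sigma_kV_k$ has condition number at most $3$, so $\operatorname{Cov}(\vc\mathcal T)$ has condition number at most $3^m$. Also $\operatorname{Var}\|\mathcal T\|_F^2\le2(\E\|\mathcal T\|_F^2)^2$ and $n\ge4K_1$. By Chebyshev's inequality, after rescaling the average eigenvalue lies in $[2/3,2]$ with probability at least $1-\delta/8$. This proves (ii).
\end{proof}

\subsection{Proof of Lemma 2}
\begin{proof}
Constants in this proof are absolute. By scaling, take $\lambda=1$, so that $\|w\|=1$. By rotation invariance, take $T=\operatorname{diag}(t_i)$. Then $H=\sum_it_ig_ig_i^\top$ with independent $g_i\sim N(0,I)$. Put $H_2=GT^2G^\top\preceq H/N$ and $A=I-\Lambda^{-1}$. The eigenvalues of $A$ are $a_j=1-1/\lambda_j$, and $Aw=0$. Since $d\ge1$, we have $N\eta^2\ge1$.

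For a real number $x$ to be chosen, set $y=\max(x,1/2)$ and
\[
M=H-xI+yA,\quad R=(M-\ii\eta)^{-1},\quad\sigma=\tr(H_2R),\quad\bar\sigma=\E\sigma,\quad\xi=\frac{1+\E\|R\|_F^2}N .
\]
We have $\|R\|\le1/\eta$ and $\|R\|_F^2\le q/\eta^2\le N^2$. Also $\E\|H\|^6\le\E(\tr H)^6\le CN^6$, and $\Pr(\|H-I\|>1/2)\le2e^{-cN}$ by \eqref{gram}. Splitting on this event and using Cauchy--Schwarz gives
\begin{equation}\label{mom}
\E\big[(1+\|H\|)^3\|R\|_F^2\big]\le CN\xi .
\end{equation}

\step{Step 1: A self-consistent equation.}
The derivative of $H$ in the $l$th coordinate of $g_i$ is $t_i(e_lg_i^\top+g_ie_l^\top)$, and $R^\top=R$. Gaussian integration by parts therefore gives
\[
\E[Rg_ig_i^\top]=\E\big[R-t_i(g_i^\top Rg_i)R-t_iRg_ig_i^\top R\big].
\]
Summing with weights $t_i$ yields $\E[RH]=\E[R-\sigma R-RH_2R]$. Since $R(M-\ii\eta)=I$,
\begin{equation}\label{dyson}
(\E R)\big\{(1-x-\bar\sigma-\ii\eta)I+yA\big\}=I+\mathcal E,\qquad\mathcal E=\E[(\sigma-\bar\sigma)R]+\E[RH_2R].
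\end{equation}

\step{Step 2: Control of the error term.}
For a deterministic complex matrix $K$, the gradients with respect to $G$ are
\[
\nabla\tr(KR)=-R(K+K^\top)RGT,\qquad\nabla\sigma=2RGT^2-2RH_2RGT .
\]
Moreover $\|GT\|^2\le\|H\|/N$ and $\|GT^2\|^2\le\|H\|/N^3$. The Gaussian Poincar\'e inequality $\E|f-\E f|^2\le\E\|\nabla f\|_F^2$ and \eqref{mom} imply
\[
\operatorname{Var}\tr(KR)\le C\|K\|^2\xi/\eta^2,\qquad\operatorname{Var}\sigma\le C\xi/(N^2\eta^2).
\]
Hence $|\E[(\sigma-\bar\sigma)\tr(KR)]|\le C\|K\|\xi/(N\eta^2)\le C\|K\|\xi$. Also $|\tr(KRH_2R)|\le\|K\|\|H\|\|R\|_F^2/N$. Therefore
\begin{equation}\label{err}
|\tr(K\mathcal E)|\le C\xi\|K\| .
\end{equation}

\step{Step 3: Choice of the center.}
The function $x\mapsto\bar\sigma$ is continuous and bounded. By the intermediate value theorem we can fix $x$ with $x=1-\re\bar\sigma$. Put $\eta'=\eta+\im\bar\sigma$. Since $\im R=\eta(M^2+\eta^2)^{-1}$, inequality \eqref{mom} gives $\eta\le\eta'\le\eta(1+C\xi)$. Equation \eqref{dyson} becomes
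\begin{equation}\label{ER}
\E R=(I+\mathcal E)(yA-\ii\eta')^{-1}.
\end{equation}
Take the imaginary part of the trace, and use \eqref{err} and $y\ge1/2$:
\[
\eta\,\E\|R\|_F^2\le\sum_j\frac{\eta'}{y^2a_j^2+\eta'^2}+\frac{C\xi}\eta\le\frac{4d(1+C\xi)+C\xi}\eta .
\]
Let $\omega=d/(N\eta^2)$, so that $1/N\le1/(N\eta^2)\le\omega\le c_1$. Dividing by $N\eta$ gives $\xi\le5\omega+C\omega\xi$. For small $c_1$ we conclude that $\xi\le10\omega$. It follows that
\[
|1-x|\le|\bar\sigma|\le\frac{\sqrt q}N\,\E\big[\|H\|\|R\|_F\big]\le C\sqrt{q\xi/N}\le\frac12 .
\]
Thus $y=x>0$ and $M=H-x\Lambda^{-1}$.

Let $F=\eta\im R=\eta^2(M^2+\eta^2)^{-1}$. By \eqref{ER} and $Aw=0$, we have $\E[w^\top Fw]=(\eta/\eta')(1+\re w^\top\mathcal Ew)\ge1-C\xi$. Consequently
\begin{equation}\label{F}
\E\tr F\le N\eta^2\xi\le10d,\qquad\E[w^\top(I-F)w]\le C\omega .
\end{equation}

\step{Step 4: Passage to the eigenvectors of $S$.}
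Work on the event $\|H-I\|\le1/2$. Let $Sv_j=\hat\lambda_jv_j$, where the eigenvalues are ordered and the $v_j$ are orthonormal for $S$. The vectors $u_j=\Lambda^{1/2}v_j$ are orthonormal for $H$ and satisfy
\[
Mu_j=\mu_jHu_j,\qquad\mu_j=1-x/\hat\lambda_j .
\]
Hence $J=\{j:|\mu_j|\le\eta\}$ consists of consecutive indices. For $u=\sum_j\beta_ju_j$,
\[
\|H^{1/2}u\|^2=\sum_j\beta_j^2,\qquad\|H^{-1/2}Mu\|^2=\sum_j\beta_j^2\mu_j^2 .
\]
On the span of $\{u_j:j\in J\}$ this gives $\|Mu\|\le\frac32\eta\|u\|$. By the Courant--Fischer theorem, $M^2$ has at least $|J|$ eigenvalues not exceeding $\frac94\eta^2$. Therefore $|J|\le4\tr F$.

Now take $u=Fw$. Since $\eta^{-2}M^2F=I-F$,
\[
\|w-u\|^2+\eta^{-2}\|Mu\|^2=w^\top(I-F)w .
\]
Put $\hat u=\sum_{j\in J}\beta_ju_j$. Then $\|u-\hat u\|^2\le2\sum_{j\notin J}\beta_j^2\le4\eta^{-2}\|Mu\|^2$, so $\|w-\hat u\|^2\le5w^\top(I-F)w$. Set $\hat w=\Lambda^{-1/2}\hat u$ and recall that $\Lambda^{1/2}w=w$. Markov's inequality applied to \eqref{F} finishes the proof.
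\end{proof}

\subsection{Proof of Lemma 3}
\begin{proof}
By Lemma~\ref{l1}(ii), $U$ is the image of the vector in (A3) under a linear map with singular values in $[c,C]$. For unit $v$, the variable $\langle v,U\rangle$ thus has sub-Gaussian norm at most $C$ and second moment at least $c$. Writing $u=\langle\theta-\theta_0,U\rangle$, we deduce that
\begin{equation}\label{small}
\E[u^2\mathbf 1\{|u|\le C\}]\ge c\|\theta-\theta_0\|^2,\qquad\theta\in\mathbb B .
\end{equation}
For the three targets respectively, define the covariate-dependent function
\[
L(u)=u^2/2,\qquad L(u)=\int_0^u\!\!\int_0^tg(e)\,de\,dt,\qquad L(u)=g(0)-g(u).
\]
By (A4), $L(0)=0$, $L(u)\ge c\min(u^2,1)$ and $|L'(u)|\le C|u|$. Put $Q(\theta)=\E L(u)$. The bounds on $Q$ and $\nabla Q$ follow from these facts, \eqref{small} and Cauchy--Schwarz.

For the last assertion, note that $\langle\nabla Q(\theta),\theta-\theta_0\rangle=\E[uL'(u)]$. In the first two cases $uL'(u)\ge L(u)$ by convexity. In the third, use (A5) and \eqref{small}.

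Let $\psi_b=\Psi_b'$. In each case $|\psi_b|\le C/b$, and
\[
\E[\psi_b(\varepsilon-u)^2\mid\X,Z]\le Cb^{2-\nu}(1+u^2),\qquad
\big|\E[\psi_b(\varepsilon-u)\mid\X,Z]+L'(u)\big|\le Cb(1+u^2).
\]
Indeed, for the mean, truncation at $1/b$ changes the conditional expectation by at most $b(\kappa+u^2)$. For a quantile, $|\psi_b|\le1$ and the conditional expectation equals $-L'(u)$. For the mode, it equals $(\phi_h*g')(u)=g'(u)+O(\kappa h^2)$, and the second moment is at most $\kappa\int(\phi_h')^2\le Ch^{-3}$.

The integral of $\langle\nabla\widehat Q_b,v\rangle$ in the lemma is an average of $n'$ copies of
\[
\zeta=-\langle v,U\rangle\int_0^1\psi_b\big(Y-\langle\theta+t(\theta'-\theta),U\rangle\big)\,dt .
\]
The mean of $\zeta$ is within $Cb$ of the integral of $\langle\nabla Q,v\rangle$. Jensen's inequality and the bounds above give $\E|\zeta|^l\le l!\,Cb^{2-\nu}(C/b)^{l-2}$ for $l\ge2$. By Bernstein's inequality, the average deviates from its mean by more than $b$ with probability at most $2\exp\{-cn'b^2/(b^{2-\nu}+1)\}\le2\exp(-cn'b^\nu)$.
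\end{proof}

\subsection{Proof of Lemma 4}
\begin{proof}
Take $c_*\le1/(12r\rho_0)$, so that $b\le1$ in every comparison. Let $\theta\in\mathcal F$ be within $\rho$ of $\theta_0$, and let $\theta'\in\mathcal F$ have $x=\|\theta'-\theta\|\ge C'\rho$. For large $C'$, Lemma~\ref{l3} gives $Q(\theta')-Q(\theta)\ge cx^2$. Apply the same lemma with $v=(\theta'-\theta)/x$ and $b=c_*x$. For small $c_*$,
\[
\widehat Q_b(\theta')-\widehat Q_b(\theta)\ge cx^2-Cc_*x^2>0,
\]
except with probability $2\exp(-cn'\rho^\nu)$. By a union bound, the radius of $\theta$ is at most $C'\rho$, and so is that of the selected point. Of any two distinct points, one beats the other. The selected point is therefore within $C'\rho$ of $\theta$.
\end{proof}

\subsection{Proof of Theorem 1}
\begin{proof}
Write $\Delta=\Delta_n(I,\log p)$. Every candidate has norm at most $4\sum_{j\ge1}\rho_j=4\rho_0$, so it lies in $\mathbb B$. On the event of Lemma~\ref{l1},
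\begin{equation}\label{iso}
\|\tuck{\A;V_1,\dots,V_m}\|_\Sigma\asymp\|\A\|_F\quad\text{for all }\A .
\end{equation}
The error is thus at most $C$ on that event, and also when the algorithm returns zero. We may therefore assume that $\Delta$ is below a small constant. Then $n\Delta^\nu=\log p+D_I(\Delta)$, so $n/\log p$ is large and the algorithm does not stop in Step 1.

\step{Step 1: Approximation by windows.}
Scale each material eigenvector $w$ of mode $k$ so that $\|\Sigma_k^{1/2}w\|=1$. Then $\Sigma_k^{1/2}W_k$ has orthonormal columns, and $\|\mathcal D_0\|_F=\|\B_0\|_\Sigma\le1$. Apply Lemma~\ref{l2} to each $w$, with $N=N_k$, $\eta=\eta_k(\Delta)$ and $\alpha=\delta/(8mr)$. Its conditions hold because $n\ge Cp^2/P$, $d\le n\Delta^\nu$ and $N_k\eta^2\ge cn\Delta^{\nu-2}$, so that $d/(N_k\eta^2)\le C\Delta^2$.

Outside an event of probability $\delta/4$ we obtain matrices $\widehat W_k$ with $\|\Sigma_k^{1/2}(\widehat W_k-W_k)\|\le C\Delta$. Each of their columns is a combination of at most $Cn\Delta^\nu$ consecutive columns of $V_k$. By multilinearity,
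\[
\|\tuck{\mathcal D_0;\widehat W_1,\dots,\widehat W_m}-\B_0\|_\Sigma\le(1+C\Delta)^m-1\le C\Delta .
\]
Fix $s=\lceil K_2n\Delta^\nu\rceil\in[\log p,\bar s]$ and put $\rho_*=(s/n)^{1/\nu}\asymp\Delta$. For large $K_2$, by \eqref{iso}, there is $\theta^*\in\Theta_s$ with $\|\theta^*-\theta_0\|\le\rho_*$.

\step{Step 2: Size of the net.}
The tensor part of an element of $\Theta_s-\Theta_s$ of norm at most $3$ has the form $\tuck{\mathcal C;O_1,\dots,O_m}$. Here $\mathcal C$ has $(2r)^m$ entries and norm at most $3$. Each $O_k$ has $2r$ columns, Frobenius norm at most $\sqrt{2r}$, and nonzero rows confined to $2r$ windows. There are at most $p^{2rm}$ choices of windows.

For each choice, $(\gamma,\mathcal C,O_1,\dots,O_m)$ ranges over a ball of bounded radius and dimension $d'\le Cs$, on which the parametrization is $C$-Lipschitz. Take the image of a cubic grid of mesh $ca_*/\sqrt{d'}$, which has at most $(C/a_*)^{d'}$ points in the ball, and discard points of norm above $4$. This defines $\mathcal N_s$. Since $s\ge\log p$, we have $|\mathcal N_s|\le e^{Cs}$.

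\step{Step 3: Refinement.}
We show by induction that $\|\hat\theta_j-\theta_0\|\le\rho_j$ for $j\le j_s$. This holds for $j=0$. Take $K_3\ge1/a_*$, so that $\rho_*\le a_*\rho_j$ for $1\le j\le j_s$.

If the claim holds for $j-1$, then $\|\theta^*-\hat\theta_{j-1}\|\le3\rho_j$. As $\Theta_s$ is a cone, some candidate lies within $a_*\rho_j$ of $\theta^*$, and hence within $2a_*\rho_j$ of $\theta_0$. Lemma~\ref{l4} and \eqref{hosvd} give, for small $a_*$,
\[
\|\hat\theta_j-\theta_0\|\le(1+\sqrt m)(2C_2+1)a_*\rho_j\le\rho_j,
\]
except with probability $2\exp(Cs-cn_j'\rho_j^\nu)$. Because $\nu\ge2$, we have $2^{j-j_s}n\rho_j^\nu\ge2^{j_s-j}K_3^\nu s$. For large $K_3$ this forces $2^{j-j_s}n\ge8$, and so
\begin{equation}\label{budget}
n_j'\rho_j^\nu\ge2^{j_s-j}K_3^\nu s/16 .
\end{equation}
The failure probabilities then sum to at most $\delta/4$. Hence $\|\hat\theta^{(s)}-\theta_0\|\le\rho_{j_s}\le2K_3\rho_*$.

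\step{Step 4: Conclusion.}
Apply Lemma~\ref{l4} to the final selection, with $\rho=2K_3\rho_*$ and at most $\bar s\le Cp$ candidates. It fails with probability at most $Cp\exp(-cK_3^\nu s)\le\delta/4$. The selected point is within $C\Delta$ of $\theta_0$, and \eqref{iso} completes the proof.
\end{proof}

\subsection{Proof of Theorem 2}
\begin{proof}
We use the methods of Le Cam, Fano and Assouad \citep[Chapter 2]{Tsy}. Throughout, $\gamma_0=0$ and $Z\sim N(0,I)$ is independent of everything else.

\step{Step 1: A family of response densities.}
We construct densities $f_t$, $t\in\mathbb R$, such that $f_t(t+\cdot)$ satisfies (A4) and (A5), and
\begin{equation}\label{fam}
\mathrm{KL}(f_t,f_0)\le C|t|^\nu,\qquad\int\big(\sqrt{f_t}-\sqrt{f_{t'}}\big)^2\le C(t-t')^2(|t|+|t'|)^{\nu-2}.
\end{equation}
For the mean or a quantile, take the normal density with unit variance and with mean or $\tau$-quantile $t$.

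For the mode, let $\chi$ be a smooth odd function supported on $[-2,2]$, with $\chi(u)=u$ on $[-1,1]$. Fix a small $t_0>0$. Put $f_0=\phi$ and
\[
f_t(y)=\phi(y)+t\phi(t)\,h\chi(y/h),\qquad h=\sqrt{|t|},\quad0<|t|\le t_0 .
\]
The added term has integral zero and support in $[-2h,2h]$. Its $j$th derivative is $O(h^{3-j})$. So $f_t$ is a density with $\phi/2\le f_t\le2\phi$ and three bounded derivatives. Also $f_t'(t)=0$, $f_t''\le-c$ on $[-1/2,1/2]$, and $f_t=\phi$ outside $[-1/4,1/4]$. Hence $-f_t'(t+u)/u\ge ce^{-u^2}$, which gives (A4) and (A5).

The chi-square divergence from $\phi$ is at most $Ct^2h^3=C|t|^{7/2}$. Since $|\partial_tf_t|\le Ch\mathbf 1\{|y|\le2h\}$, the Fisher information is at most $Ch^3=C|t|^{3/2}$.

For $\pm t>t_0$, let $f_t$ be the translate of $f_{\pm t_0}$ with mode $t$. There the Fisher information is bounded and $\mathrm{KL}(f_t,f_0)\le C(1+t^2)$, so the same two bounds hold. Hellinger distance is at most the integral of the square root of the Fisher information, and \eqref{fam} follows.

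Given a reference tensor $\B^0$, we attach to a coefficient $\B$ the conditional law
\begin{equation}\label{law}
Y-\langle\B^0,\X\rangle\mid\X\sim f_t,\qquad t=\langle\B-\B^0,\X\rangle .
\end{equation}
This is a regression model with coefficient $\B$ and an admissible error.

\step{Step 2: Reduction to one crowded eigenvalue.}
Let $\ell=\log\max_k|I_k|$ and $\Delta=\Delta_n(I,\ell)$. Then $n\Delta^\nu\le\ell+D_I(\Delta)$. In each mode fix an eigenvector $w_k$ with index in $I_k$ and $\|\Sigma_k^{1/2}w_k\|=1$. Let $c_0$ be a small constant.

Suppose first that $n\Delta^\nu\le3(m+1)$. Fix $\Sigma$, take $\B^0=0$, and compare the coefficients $0$ and $c_0\Delta\,w_1\circ\cdots\circ w_m$. By \eqref{fam} the divergence between the samples is at most $Cc_0^\nu n\Delta^\nu\le1/2$. Le Cam's bound proves the theorem in this case.

Suppose next that $\ell\ge n\Delta^\nu/(m+1)>3$. In the same construction, let $w_k$ run through the eigenvectors indexed by the largest $I_k$. This gives $e^\ell$ coefficients at mutual distance $\sqrt2c_0\Delta$. Each has sample divergence at most $\ell/4$ from the model with coefficient zero. By Fano's inequality the testing error is at least $3/4-(\log2)/\ell\ge1/2$.

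In the remaining case there are a mode $k$ and an index $a\in I_k$ with
\[
d:=d_k(\lambda_{ka},\eta)\ge n\Delta^\nu/(m+1)>3,\qquad\eta=\eta_k(\Delta).
\]

\step{Step 3: A hypercube of rotations.}
Multiply $\X$ by a constant so that $\lambda_{ka}=1$. Relabel the eigenvalues of mode $k$ as $\lambda_0=1,\lambda_1,\dots,\lambda_q$, in such a way that $a_j=1-1/\lambda_j$ satisfies $0=|a_0|\le|a_1|\le\dots\le|a_q|$. Put $\Lambda=\operatorname{diag}(\lambda_j)$. For $j\ge1$ define positive numbers by
\[
z_j^2=\frac{c_0^2\Delta^2}d\,\frac{\eta^2}{\eta^2+a_j^2},\qquad z_j'=\frac{z_j}{\lambda_j},\qquad s_j=\frac{z_j}{\sqrt{\lambda_j}} .
\]
Let $z=(z_j)_{j\ge1}$ and $z'=(z_j')_{j\ge1}$, and set $z_0=z_0'=s_0=1$. Since $p_{-k}=\Delta^{\nu-2}/\eta^2$,
\begin{equation}\label{z}
n\Delta^{\nu-2}z_j^2+np_{-k}a_j^2z_j^2=\frac{c_0^2n\Delta^\nu}d\le(m+1)c_0^2,\qquad
\frac{c_0^2\Delta^2}2\le\|z\|^2\le c_0^2\Delta^2 .
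\end{equation}
Because $z_j'=(1-a_j)z_j$ and $p_k\le np_{-k}$, this gives $\|z'\|\le Cc_0$. Hence $\sum_{j\ge1}s_j^2\le\|z\|\|z'\|\le Cc_0^2$.

For $\omega\in\{\pm1\}^q$, let $G_j$ be the rotation of the plane $(e_0,e_j)$ that sends $e_0$ to $(1-s_j^2)^{1/2}e_0+\omega_js_je_j$. Put
\[
O=G_q\cdots G_1,\qquad\Sigma_k^\omega=O\Lambda O^\top,\qquad w^\omega=Oe_0 .
\]
The other $\Sigma_l$ stay fixed. Let $\B^\omega$ be $w_1\circ\cdots\circ w_m$ with $w_k$ replaced by $w^\omega$. It satisfies (A2). Applying the rotations in turn shows that
\begin{equation}\label{O}
w_0^\omega=\prod_{i\ge1}(1-s_i^2)^{1/2},\qquad w_j^\omega=\omega_js_j\prod_{1\le i<j}(1-s_i^2)^{1/2},\qquad|O_{il}|\le s_is_l\ \ (i\ne l),
\end{equation}
and $O_{jj}=(1-s_j^2)^{1/2}$ for $j\ge1$. The off-diagonal entries of $\Lambda^{-1/2}O\Lambda^{1/2}$ are thus at most $z_i'z_l$ in absolute value. This matrix is therefore within $Cc_0$ of $I$ in Frobenius norm, and
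\begin{equation}\label{comp}
\Lambda/2\preceq\Sigma_k^\omega\preceq2\Lambda .
\end{equation}
In \eqref{law} take $\B^0$ to be $\B^\omega$ with $w^\omega$ replaced by $w_0^\omega e_0$. It does not depend on $\omega$.

\step{Step 4: Neighboring vertices are close.}
Let $\omega$ and $\omega'$ differ only in coordinate $j$, with rotations $O$ and $O'$. Put $O_-=G_{j-1}\cdots G_1$. The outer factors cancel, so $\Gamma=O'^\top O=O_-^\top G_j^2O_-$. This is a rotation through the angle $\pm2\arcsin s_j$ in the plane spanned by $e_j$ and $u=O_-^\top e_0$. The vector $u$ is supported on $\{0,\dots,j-1\}$, and $|u_i|\le s_i$ as in \eqref{O}. The only nonzero off-diagonal entries of $\Gamma$ therefore satisfy
\[
|\Gamma_{ij}|=|\Gamma_{ji}|\le2s_js_i,\qquad|\Gamma_{il}|\le2s_j^2s_is_l\qquad(i,l<j).
\]
By our ordering, $|a_i-a_l|\le2|a_j|$ for $i,l\le j$. The symmetrized Kullback--Leibler divergence between $N(0,\Sigma_k^\omega)$ and $N(0,\Sigma_k^{\omega'})$ is thus
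\[
\frac12\sum_{i,l}\Gamma_{il}^2\frac{(\lambda_i-\lambda_l)^2}{\lambda_i\lambda_l}
=\frac12\sum_{i,l}\Gamma_{il}^2\lambda_i\lambda_l(a_i-a_l)^2\le Ca_j^2(z_j^2+s_j^4)\le Ca_j^2z_j^2 .
\]
Here we used $\sum_{i\ge0}\lambda_is_i^2\le2$ and $s_j^4=z_j^2z_j'^2$. (The same information weights drive the lower bounds for principal components in \citealp{Wahl}.) For the $n$ tensors the divergence is multiplied by $np_{-k}$, so by \eqref{z} it is at most $Cc_0^2$.

Next keep the law of $\X$ at $\omega$ and change only the conditional law of $Y$. The shifts $t,t'$ in \eqref{law} are centered and jointly normal. By \eqref{O} and \eqref{comp}, their variances are at most $2\|z\|^2\le2\Delta^2$, and that of $t-t'$ is at most $8z_j^2$. By \eqref{fam} and \eqref{z}, the squared Hellinger distance between the samples is at most $Cn\Delta^{\nu-2}z_j^2\le Cc_0^2$. Combining the two changes, the total variation distance between the samples under $\omega$ and $\omega'$ is at most $Cc_0\le1/2$.

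\step{Step 5: Conclusion.}
Give $\omega$ the uniform prior. By Step 4, any estimator of $\omega_j$ errs with probability at least $1/4$. Consider the prediction norm with $\Lambda$ in mode $k$. In that norm, the tensors obtained from $w_1\circ\cdots\circ w_m$ by replacing $w_k$ with $\lambda_j^{-1/2}e_j$ are orthonormal. By \eqref{O}, the $j$th coordinate of $\B^\omega$ has sign $\omega_j$ and square at least $z_j^2/2$.

Let $\hat\omega_j$ be the sign of the $j$th coordinate of $\widehat\B$, with ties broken arbitrarily. By \eqref{comp}, under $\omega$,
\[
\|\widehat\B-\B^\omega\|_\Sigma^2\ge\frac{\|z\|^2}4\,\Xi,\qquad\Xi=\sum_{j\ge1}\frac{z_j^2}{\|z\|^2}\mathbf 1\{\hat\omega_j\ne\omega_j\}.
\]
Since $0\le\Xi\le1$ and $\E\Xi\ge1/4$, we have $\Pr(\Xi\ge1/8)\ge1/8$. The lower bound on $\|z\|$ in \eqref{z} proves the theorem.
\end{proof}

\subsection{Proof of Theorem 3}
\begin{proof}
(a) The net has at most $e^{Cs}$ points, selection compares all pairs, and $\Pi_s$ examines at most $p^{rm}$ supports. This gives the operation count. The proof of Theorem~\ref{t1} uses only the value $s=\lceil K_2n\Delta^\nu\rceil$, and $n\Delta^\nu\le\log p+D_I(1)$.

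(b) Run Step 2 separately for every $s$ and every $s$-support $J_1\times J_2$, with the following update. At stage $j$, let $\mathcal K$ be the convex set of pairs $(\gamma,A)$, with $A$ supported on $J_1\times J_2$, such that
\[
\|\gamma-\hat\gamma_{j-1}\|\le3\rho_j,\qquad\|A-\widehat A_{j-1}\|_{\mathrm{nuc}}\le3\sqrt{2r}\,\rho_j .
\]
Here $\|\cdot\|_{\mathrm{nuc}}$ is the nuclear norm. Projection onto $\mathcal K$ takes one singular value decomposition. Split the batch into $K_4$ equal parts, and put $b=a\rho_j$ for a small constant $a$. Starting from $\hat\theta_{j-1}$, make $K_4$ steps
\[
\theta^+=\operatorname{Proj}_{\mathcal K}\{\theta-\beta\nabla\widehat Q_b(\theta)\},
\]
one on each part. Truncate the matrix to rank $r$ to obtain $\hat\theta_j$. All iterates have norm at most $3\sqrt{1+2r}\,\rho_0$, so they lie in $\mathbb B$.

Take $s$, $\rho_*$ and $\theta^*$ from the proof of Theorem~\ref{t1}, and an $s$-support that carries $\theta^*$. If $\|\hat\theta_{j-1}-\theta_0\|\le\rho_{j-1}$, then $\theta^*\in\mathcal K$. By Lemma~\ref{l3}, for a small constant $\beta$ there is a constant $\varkappa<1$ with
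\[
\|\theta-\beta\nabla Q(\theta)-\theta_0\|\le\varkappa\|\theta-\theta_0\|\qquad\text{on }\mathbb B .
\]
Apply Lemma~\ref{l3} with $\theta'=\theta$. Let $v$ range over a $1/4$-net of unit vectors in the $\gamma$ coordinates, and over outer products of $1/4$-nets on $J_1$ and $J_2$. Except with probability $\exp(Cs-cn_j'b^\nu/K_4)$, the $\gamma$ part of $\nabla\widehat Q_b(\theta)-\nabla Q(\theta)$ has norm at most $Cb$, and its $J_1\times J_2$ block has operator norm at most $Cb$. Its inner product with the difference of any two points of $\mathcal K$ is then at most $Ca\rho_j^2$.

Write $x=\|\theta-\theta^*\|$ and $x_+=\|\theta^+-\theta^*\|$. The projection inequality gives
\[
x_+^2\le\langle\theta-\beta\nabla\widehat Q_b(\theta)-\theta^*,\theta^+-\theta^*\rangle\le x_+(\varkappa x+2\rho_*)+Ca\rho_j^2 .
\]
If $K_3\ge1/a$, it follows that $x_+\le\varkappa x+C\sqrt a\,\rho_j$. Choose $a$ small and $K_4$ large. The last iterate is then within $\rho_j/4$ of $\theta^*$. Truncation to rank $r$ at most doubles this distance, so $\|\hat\theta_j-\theta_0\|\le\rho_j$.

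By \eqref{budget}, the failure probabilities sum to at most $\delta/4$ for large $K_3$. The final selection has at most $Cp^{2r+1}$ candidates and is handled as before.
\end{proof}

\subsection{Proof of Corollary 1}
\begin{proof}
Let $0<\eta\le1$. The spacing condition gives $|1-\lambda_{ka}/\lambda_{kj}|\ge|j-a|/(2\kappa p)$, so $d_k(\lambda_{ka},\eta)\le1+Cp\eta$. Conversely, at least $p/2$ log-eigenvalues lie in an interval of length $\log\kappa$. Some interval of length $\eta/2$ therefore contains at least $cp\eta$ of them. If $\log\lambda_{ka}$ is one of these, each contributes at least $1/2$ to $d_k(\lambda_{ka},\eta)$.

Hence $\max_ad_k(\lambda_{ka},\eta)\asymp1+p\eta$. For $\Delta\le1$, the right side of \eqref{rate} is thus of order $\log p+p^{(3-m)/2}\Delta^{\nu/2-1}$. Solving for $\Delta$ gives the claim.
\end{proof}

\subsection{Proof of Proposition 1}
\begin{proof}
Normalize $\sum_iR_i^2=1$. Put $\xi_i=\langle\B_0,\X_i\rangle$ and $\mathcal M=\E[\xi_i\X_i]$, so that $\|\mathcal M\|_F\le2^{m/2}$. The Gaussian tensors $\X_i-\xi_i\mathcal M$ are independent of all the $\xi_i$ and $R_i$. With an auxiliary independent $\xi_*\sim N(0,1)$, we can therefore write
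\[
\widehat{\mathcal C}=\X_*+\Big(\sum_iR_i\xi_i-\xi_*\Big)\mathcal M,
\]
where $\X_*$ has the law of $\X$. The second term has Frobenius norm $O_p(\sqrt n)=o_p(p^{(m-1)/2})$.

Since $p=o(p^{m-1})$, inequality \eqref{gram} shows that each $\widehat\Sigma_k$ is a multiple of $\Sigma_k+o_p(1)$, and that
\[
p^{1-m}\X_{*(1)}(\Sigma_m\otimes\cdots\otimes\Sigma_2)^{-1}\X_{*(1)}^\top=\Sigma_1+o_p(1),
\]
both in operator norm. The matrix \eqref{pls} is thus a multiple of $\Sigma_1+o_p(1)$, and its unit leading eigenvector satisfies $\hat w^\top\Sigma_1\hat w\to2$ in probability.

If $w$ is the unit material eigenvector, then $\hat w^\top\Sigma_1\hat w\le2-\langle\hat w,w\rangle^2/2$. So $\Sigma_1^{1/2}\hat w$ and $\Sigma_1^{1/2}w$ are asymptotically orthogonal. The distance in $\|\cdot\|_\Sigma$ from $\B_0$ to the tensors whose mode-$1$ fibers are multiples of $\hat w$ therefore tends to $1$ in probability.
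\end{proof}

\end{document}
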